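# Exact rate and limiting inertia of a self-adaptive inertial Tseng's extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial Tseng method of Uzor, Alakoya and Mewomo truncates its inertial parameter at $\min\{\delta,\varepsilon_n/\|x_n-x_{n-1}\|\}$. We ask which inertia $\delta_n$ this rule selects, and what rate results. We assume that $\delta<1$, $\varepsilon_n\to0$, $\varepsilon_{n+1}/\varepsilon_n\to1$, and that the relaxation parameters converge. We also assume that the viscosity term vanishes at the limit point, that the data are differentiable there, and that the linearised non-inertial step $M$ has spectral radius below one. If the constant inertia $\delta$ is stable for $M$, then convergence is linear for all inertial parameters in $[0,\delta]$. If the unstable part of $M$ is finite dimensional and no spectral value is borderline, then either convergence is linear or the error has exact order $\varepsilon_n$. In the second case, if $\delta\le5/6$ and the unstable part is normal, $\delta_n$ converges to the value at which an eigenvalue loses stability. We give conditions under which this case occurs. For the nonsmooth $L^2$ experiment of those authors, taken without constraints, we prove that $\delta_n\to9/14$ and $n^3\|x_n-x_{n-1}\|\to14/9$. Without inertia, the error is $O(2^{-n})$.

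**Keywords:** Tseng's extragradient method, variational inequalities, fixed point, inertial technique, rate of convergence, edge of stability

**MSC 2020:** 65K15, 47J25, 65J15, 39A30

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,U:H\to H$. We consider the problem of finding $p\in C$ such that

$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C,\qquad Up=p. \tag{1}$$

Its solution set is denoted by $\Omega$.

Tseng's method [1] solves the variational inequality in (1) with one projection per iteration. It is often applied at an inertial point $x_n+\delta_n(x_n-x_{n-1})$, in the hope of faster convergence. Alvarez and Attouch [2] showed, for the proximal method, that convergence can be secured by making $\delta_n$ small in relation to the last step. Tan and Qin [3] combined Tseng's method with a viscosity term and the rule

$$\delta_n=\min\Big\{\delta,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\}, \tag{2}$$

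where $\delta_n=\delta$ if $x_n=x_{n-1}$. Uzor, Alakoya and Mewomo [4] extended this scheme to problem (1), with $A$ pseudomonotone and $U$ demicontractive, and proved strong convergence.

In these proofs, rule (2) only serves to make the inertial term an error of size at most $\varepsilon_n$. On a well-conditioned problem, one might expect the steps to shrink geometrically, so that the truncation switches off and $\varepsilon_n$ plays no further part. We ask:

*Which values does $\delta_n$ actually take in the long run, and how fast do the iterates then converge?*

For constant inertia and affine maps, the rate is given by a spectral calculation; see Iutzeler and Hendrickx [5] and Akian et al. [6]. Poon and Liang [7] showed that inertia can slow a method down. Maulén et al. [8] gave sufficient conditions for linear convergence, and an example in which too much inertia destroys convergence. Rule (2) prevents such divergence through a nonlinear feedback, which these results do not describe.

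The closest results on such feedback that we know are those of Arora et al. [9] and Bartlett et al. [10]. They showed that certain normalised gradient iterations on convex quadratics approach cycles of period two. Their iterations have no inertia and their matrices are symmetric, whereas variational inequalities produce nonreal eigenvalues.

We attach to each eigenvalue $\lambda$ of the linearised step a *critical inertia* $\kappa(\lambda)$, at which it loses stability. Under Conditions A and B of Section 3, we prove the following.

(i) If the constant inertia $\delta$ is stable, then so is every sequence of inertial parameters in $[0,\delta]$, and convergence is linear (Theorem 4.4).

(ii) Under the spectral Condition C, every run converging to the solution either converges linearly or has error of exact order $\varepsilon_n$ (Theorem 4.5). Theorem 4.7 gives conditions under which the second case occurs.

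(iii) In the second case, $\delta_n$ converges to a critical inertia, provided that the unstable part is normal and $\delta\le5/6$ (Theorem 4.6). Thus the rule settles exactly where linear convergence is lost.

We also show that the same behaviour occurs in the nonsmooth Example 5.2 of [4], taken with $C=H$ and rule (2).

Section 2 contains preliminary lemmas, and Section 3 states the algorithm and our conditions. Section 4 contains the analysis, Section 5 treats two examples, and Section 6 concludes.

## 2 Preliminaries

Spectral notions refer to the complexification of $H$. A sequence converges *linearly* if its error is $O(q^n)$ for some $q<1$. We write $a_n\asymp b_n$ if $a_n/b_n$ eventually lies between two positive constants.

The recursion $w_{n+1}=\lambda((1+t)w_n-tw_{n-1})$ has the matrix and characteristic equation

$$B(\lambda,t)=\begin{pmatrix}(1+t)\lambda&-t\lambda\\1&0\end{pmatrix},\qquad z^2-(1+t)\lambda z+t\lambda=0. \tag{3}$$

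Let $\varrho(\lambda,t)$ be the largest modulus of a root, and put $S_t=\{\lambda\in\mathbb C:\varrho(\lambda,t)<1\}$.

**Lemma 2.1.** *Let $|\lambda|<1$. Either $\varrho(\lambda,t)<1$ for all $t\in[0,1)$, or there is $\kappa\in(0,1)$ such that $\varrho(\lambda,t)-1$ has the sign of $t-\kappa$ on $[0,1)$. In the second case, (3) has exactly one unimodular root $\zeta$ at $t=\kappa$. The number $u=\bar\zeta$ satisfies $u\ne1$ and*

$$\frac1\lambda=u(1+\kappa-\kappa u),\qquad 1-\frac1\lambda=(1-u)(1-\kappa u),\qquad \frac1{|\lambda|^2}=1+\kappa(1+\kappa)|1-u|^2. \tag{4}$$

**Proof.** Suppose that $z=1/u$ is a unimodular root for some $t\in(0,1)$. The other root has modulus $t|\lambda|<1$, so $z$ is simple. Equation (3) reads $1/\lambda=u(1+t-tu)$, and so $u\neq1$. Implicit differentiation gives

$$\frac{d}{dt}\log|z|=\operatorname{Re}\frac{1-u}{1+t-2tu}=\frac{(1+3t)(1-\operatorname{Re}u)}{|1+t-2tu|^2}>0.$$

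Thus $\varrho(\lambda,\cdot)-1$ is negative at $0$ and increases through each zero, so it has at most one zero. The last two identities in (4) follow from the first. □

We write $\kappa(\lambda)$ and $\zeta(\lambda)$ for these numbers, and put $\kappa(\lambda)=1$ in the first case. If $\lambda$ is real and $\kappa(\lambda)<1$, uniqueness of $\zeta$ forces $\zeta=-1$, and so $\lambda=-1/(1+2\kappa)<0$.

The next two lemmas are standard in nature. We include their short proofs.

**Lemma 2.2.** *Let $\mathcal B$ be a bounded operator with no spectrum on the unit circle. Write $X=X^u+X^s$ for the splitting given by its spectrum outside and inside the circle. There are $\eta>0$, $q\in(0,1)$ and an equivalent norm $|X|=\max\{|X^u|,|X^s|\}$ with the following properties.*

(i) *If $|Y-\mathcal BX|\le\eta|X|$ and $|X^u|\ge|X^s|$, then $|Y^u|\ge|Y^s|$ and $|Y|\ge|X|/q$.*

(ii) *If $\{X_n\}$ is bounded and $X_{n+1}=\mathcal BX_n+o(|X_n|)$, then $X_n^u=o(|X_n^s|)$ and $X_n\to0$ linearly.*

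**Proof.** Renorm the subspaces so that $\mathcal B$ expands the first by at least $1/q_0$ and has norm at most $q_0<1$ on the second. Then (i) holds for small $\eta$.

In (ii), boundedness and (i) force $|X_n^u|\le|X_n^s|$ eventually. The norm of the first subspace may be multiplied by any positive constant, so $X_n^u=o(|X_n^s|)$. Hence $|X_{n+1}|\le(q_0+o(1))|X_n|$. □

**Lemma 2.3.** *Let $\{V_n\}$ be a bounded real sequence with $V_n\le V_{n-1}-c\Delta_n+o(1)$, where $c>0$ and $\Delta_n\ge0$. Let $F$ be a finite set such that $\operatorname{dist}(V_n,F)\to0$ along every subsequence on which $\Delta_n\to0$. Then $\Delta_n\to0$, and $V_n$ converges to a point of $F$.*

**Proof.** Suppose that $V_n$ does not converge. Choose a nondegenerate closed interval $I\subset(\liminf V_n,\limsup V_n)$ that misses $F$. For large $n$ with $V_n\in I$, the number $\Delta_n$ is bounded away from zero, so $V_n<V_{n-1}$. However, upward moves are $o(1)$, so infinitely often $V_{n-1}<\min I$ and $V_n\in I$. This is a contradiction. Hence $V_n$ converges, and the other assertions follow. □

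## 3 The algorithm

We study the following method from [4].

**Algorithm 3.1.**

**Step 0.** Choose $\delta,\psi_1>0$, $\phi\in(0,1)$ and $x_0,x_1\in H$, and set $n=1$.

**Step 1.** With $\delta_n$ given by (2), put $r_n=x_n+\delta_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=P_C(r_n-\psi_nAr_n)$ and $z_n=y_n-\psi_n(Ay_n-Ar_n)$.

**Step 3.** Put $x_{n+1}=\alpha_n\gamma f(r_n)+(I-\alpha_nD)[(1-\beta_n)z_n+\beta_nUz_n]$.

**Step 4.** Put $\psi_{n+1}=\min\{\psi_n,\phi\|r_n-y_n\|/\|Ar_n-Ay_n\|\}$, or $\psi_{n+1}=\psi_n$ if $Ar_n=Ay_n$. Increase $n$ by one and return to Step 1.

We abbreviate Steps 2 and 3 as $x_{n+1}=G_n(r_n)$, and call $\{x_n\}$ a *run*. If $A$ is $L$-Lipschitz, then $\psi_n$ decreases to a limit $\psi\ge\min\{\psi_1,\phi/L\}$. In particular, $\psi_n$ is constant when $\psi_1\le\phi/L$.

**Condition A**

(A1) $p\in\Omega$, $A$ is $L$-Lipschitz, $f$ is Lipschitz, $D$ is bounded and linear, and $\gamma>0$.

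(A2) $\alpha_n(\gamma f(p)-Dp)=0$ for all $n$.

(A3) $A$ and $U$ have Fréchet derivatives $A'$ and $U'$ at $p$, and $P_C$ has a Fréchet derivative $J$ at $p-\psi Ap$.

(A4) The following operator has spectral radius less than one:
$$M=[(1-\beta)I+\beta U'][(I-\psi A')J(I-\psi A')+\psi A'].$$

**Condition B**

(B1) $\alpha_n\to0$ and $\beta_n\to\beta$.

(B2) $0<\delta<1$, $\varepsilon_n>0$, $\varepsilon_n\to0$ and $\varepsilon_{n+1}/\varepsilon_n\to1$.

**Condition C**

The spectrum of $M$ outside $S_\delta$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity, and none of them has $\kappa(\lambda)=\delta$.

We denote by $H_u$ the spectral subspace of these eigenvalues, and by $H_s$ the complementary spectral subspace.

**Remark 3.2.**

(i) We analyse runs that converge to $p$. Pseudomonotonicity and demicontractivity are used in [4] to obtain this convergence, and we do not need them otherwise.

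(ii) Condition (A2) holds in both experiments of [4]. It also holds for the method without viscosity, where $\alpha_n\equiv0$. Corollary 4.8 does without it.

(iii) For a given matrix $M$ satisfying (A4), Condition C excludes only finitely many values of $\delta$.

## 4 Convergence analysis

We begin with two lemmas on variable inertia.

**Lemma 4.1.** *Let $0<\delta<1$, and let $N$ be a bounded operator with spectrum in $S_\delta$. There are $c>0$ and $q<1$ such that*

$$\|B(N,t_k)\cdots B(N,t_1)\|\le cq^k\qquad\text{for all }k\text{ and all }t_1,\dots,t_k\in[0,\delta].$$

**Proof.** The entries of the product are polynomials in $N$. By the holomorphic functional calculus, it suffices to prove the bound for scalars $\lambda$, uniformly on a compact set $K\subset S_\delta$.

The product is affine in each $t_j$, so we may assume that $t_j\in\{0,\delta\}$. Define polynomials by

$$\Pi_{-1}=\Pi_0=1,\qquad \Pi_{k+1}=\lambda((1+\delta)\Pi_k-\delta\Pi_{k-1}).$$

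Since $B(\lambda,0)=(\lambda,1)^{T}(1,0)$, we have

$$B(\lambda,0)B(\lambda,\delta)^{k-1}B(\lambda,0)=\Pi_k(\lambda)B(\lambda,0).$$

The powers of $B(\lambda,\delta)$ decay geometrically, uniformly on $K$. It is therefore enough to find $q<1$ with $|\Pi_k|\le q^k$ on $K$ for all $k\ge1$. The same decay gives this for large $k$. So it remains to prove that $|\Pi_k|<1$ on $S_\delta$ for each $k\geq 1$.

The set $S_\delta$ is bounded and open. At a boundary point, $1/\lambda=u(1+\delta-\delta u)$ with $|u|=1$. The numbers $\pi_k=u^k\Pi_k(\lambda)$ then satisfy

$$\pi_{k+1}-\pi_k=\chi(\pi_k-\pi_{k-1}),\qquad \chi=\frac{su}{1-su},\quad s=\frac{\delta}{1+\delta}<\frac12.$$

Hence $\pi_k=1+(1-1/u)\sum_{j=1}^k\chi^j$. Expanding in powers of $u$ gives

$$\sum_{j=1}^k\chi^j=\sum_{i\ge1}c_iu^i,\qquad c_i=s^i\sum_{j=0}^{k-1}\binom{i-1}{j}.$$

By Pascal's rule, $c_{i+1}\le2sc_i$. Therefore

$$\pi_k=(1-c_1)+\sum_{i\ge1}(c_i-c_{i+1})u^i$$

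is a convex combination of powers of $u$. Thus $|\Pi_k|\le1$ on $\partial S_\delta$. Since $\Pi_k$ is nonconstant, the maximum principle gives strict inequality in $S_\delta$. □

**Lemma 4.2.** *Let $|\lambda|<1$ and $\kappa(\lambda)<\delta<1$. Let $\sigma^2=1-1/\lambda$ with $\operatorname{Re}\sigma>0$, and define*

$$Q(w,w^-)=\operatorname{Re}\big(\bar w(w-w^-)/\sigma\big),\qquad w,w^-\in\mathbb C.$$

*For $t\in[0,\delta]$, put $w^+=\lambda((1+t)w-tw^-)$, $Q=Q(w,w^-)$ and $Q^+=Q(w^+,w)$.*

(i) *If $Q\ge0$, then $Q^+\ge c(|w|^2+t^2|w-w^-|^2)$ for a constant $c>0$. This remains true if $\lambda$ is replaced, in the definition of $w^+$, by any $\lambda'$ in a certain neighbourhood $\mathcal N(\lambda)$. If $\lambda<0$, any $\lambda'<0$ is allowed, with $c$ depending on $\lambda'$.*

(ii) *If $Q<0$, then $Q^+\ge\delta Q$.*

(iii) *If $\kappa(\lambda)<t\le\delta$, the root $z_-$ of (3) with smaller modulus satisfies $Q(z_-,1)<0$.*

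**Proof.** The number $\sigma$ exists because $\lambda\notin[0,1]$. Put $\omega=(w-w^-)/\sigma$. Then $w^+=\lambda(w+t\sigma\omega)$ and $(w^+-w)/\sigma=\lambda(\sigma w+t\omega)$, so

$$Q^+=|\lambda|^2\big[(\operatorname{Re}\sigma)(|w|^2+t^2|\omega|^2)+(1+|\sigma|^2)tQ\big]. \tag{5}$$

This gives the first assertion of (i). Replacing $\lambda$ by a nearby $\lambda'$ changes $Q^+$ by $O(|\lambda'-\lambda|)(|w|^2+t^2|\omega|^2)$, which gives the second. The forms $Q$ belonging to negative numbers are positive multiples of one another, which gives the third.

Since $|w|^2+t^2|\omega|^2\ge-2tQ$, identity (5) yields

$$Q^+\ge|\lambda|^2|1-\sigma|^2tQ=tQ/|1+\sigma|^2.$$

This proves (ii).

In (iii), the other root $z_+$ has $|z_+|>1$. Along the solution $z_+^n$, the form $Q$ is multiplied by $|z_+|^2$ at each step. By (ii) and (i), it is therefore positive. Put $\xi_\pm=(1-1/z_\pm)/\sigma$, so that $Q(z_\pm,1)=|z_\pm|^2\operatorname{Re}\xi_\pm$. By (3), $\xi_+\xi_-=(1-\lambda)/(t\lambda\sigma^2)=-1/t$. Hence $\operatorname{Re}\xi_-<0$. □

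We now rescale a run by setting

$$w_n=\frac{x_n-p}{\varepsilon_n},\qquad d_n=\frac{x_n-x_{n-1}}{\varepsilon_n},\qquad e_n=\delta_nd_n.$$

Note that $\|e_n\|\le1$, with equality whenever $\delta_n<\delta$.

**Lemma 4.3.** *Assume Conditions A and B. As $x\to p$ and $n\to\infty$,*

$$G_n(x)-p=M(x-p)+o(\|x-p\|). \tag{6}$$

*If $x_n\to p$, then $\{w_n\}$ is bounded and*

$$w_{n+1}=M(w_n+e_n)+o(1),\qquad d_n=w_n-w_{n-1}+o(1),\qquad \delta_n=\min\{\delta,1/\|d_n\|\}. \tag{7}$$

*If $\psi_1\le\phi/L$ and $N$ is large enough, then all runs with $\|w_N\|\le1$ converge to $p$. For $n>N$, the bound on $w_n$ and the $o(1)$ terms are uniform over these runs.*

**Proof.** Let $y=P_C(x-\psi_nAx)$. Since $p=P_C(p-\psi_nAp)$, we have $\|y-p\|=O(\|x-p\|)$. Multiplying the normal vector $x-\psi_nAx-y$ by $\psi/\psi_n$ gives

$$y=P_C\big(x-\psi Ax+(1-\psi/\psi_n)(y-x)\big).$$

Thus $y-p=J(I-\psi A')(x-p)+o(\|x-p\|)$. Now (6) follows from (A2), (A3) and (B1).

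Choose an equivalent norm $|\cdot|$ in which $M$ is a strict contraction. By (6), there are $q<1$ and $c>0$ such that $|w_{n+1}|\le q(|w_n|+c)$ whenever $n$ is large and $r_n$ is near $p$. This gives boundedness, and then (7).

For the last assertion, the maps $G_n$ do not depend on the run. Fix $R\ge qc/(1-q)$ such that $\|w\|\le 1$ implies $|w|\le R$. For large $n$, the bound $|w_n|\le R$ places $r_n$ near $p$ and so implies $|w_{n+1}|\le R$. □

**Theorem 4.4.** *Assume Conditions A and B, and suppose that the spectrum of $M$ lies in $S_\delta$. If $x_n\to p$, then the convergence is linear. This remains true when (2) is replaced by any choice of $\delta_n\in[0,\delta]$.*

**Proof.** By (6), the vectors $X_n=(x_n-p,x_{n-1}-p)$ satisfy

$$X_{n+1}=B(M,\delta_n)X_n+o(\|X_n\|). \tag{8}$$

Choose $k$ with $cq^k<1/2$ in Lemma 4.1. Then $\|X_{n+k}\|\le\frac12\|X_n\|$ for all large $n$. □

**Theorem 4.5.** *Assume Conditions A–C, and let $x_n\to p$. Exactly one of the following holds.*

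(F) *The convergence is linear, and $\delta_n=\delta$ for all large $n$.*

(S) *$\|x_n-p\|\asymp\varepsilon_n$ and $\|x_n-x_{n-1}\|\asymp\varepsilon_n$.*

We call the run *fast* in case (F) and *slow* in case (S).

**Proof.** By (7),

$$w_{n+1}=M((1+\delta_n)w_n-\delta_nw_{n-1})+o(1).$$

Lemma 4.1, applied on $H_s$, shows that the $H_s$ component of $w_n$ tends to zero. Since $H_u$ is finite dimensional, every sequence $n_i\to\infty$ has a subsequence along which all the limits $W_k=\lim_iw_{n_i+k}$, $k\in\mathbb Z$, exist. Such a *limit orbit* is bounded, lies in $H_u$, and satisfies

$$W_{k+1}=M((1+t_k)W_k-t_kW_{k-1}),\qquad t_k=\min\{\delta,1/\|W_k-W_{k-1}\|\}>0. \tag{9}$$

**Claim 1.** A nonzero bounded solution of (9) in $H_u$ has $W_k\ne0$ and $W_k\ne W_{k-1}$ for all $k$. Moreover, $t_k<\delta$ for infinitely many $k>0$.

Choose a basis in which $M|_{H_u}$ is lower triangular. Let $\xi_k$ be the first coordinate of $W_k$ that does not vanish identically. It solves the scalar form of (9) for an eigenvalue $\lambda$ with $\kappa(\lambda)<\delta$. Since $\lambda t_k\ne0$, the pair $(\xi_k,\xi_{k-1})$ never vanishes.

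Put $Q_k=Q(\xi_k,\xi_{k-1})$. By Lemma 4.2, the negative part of $Q_{k+1}$ is at most $\delta$ times that of $Q_k$. Boundedness as $k\to-\infty$ gives $Q_k\ge0$ for all $k$, and Lemma 4.2(i) then gives $Q_k>0$. This proves the first assertion.

If $t_k=\delta$ eventually, boundedness forces $\xi_k=cz_-^k$ for large $k$. This contradicts Lemma 4.2(iii).

**Claim 2.** Either $w_n\to0$, or $\liminf\|w_n\|>0$ and $\liminf\|d_n\|>0$.

We use the idea of the Butler–McGehee lemma [11]. Put $\nu_n=\|w_n\|+\|w_{n-1}\|$, and suppose that $\liminf\nu_n=0<\limsup\nu_n$. Fix $0<\eta<\min\{1,\limsup\nu_n\}$ and indices $m_i\to\infty$ with $\nu_{m_i}\to0$. Let $n_i$ be the last index before $m_i$ with $\nu_{n_i}\ge\eta$.

A limit orbit along $n_i$ is nonzero. Passing to a subsequence, we may assume that $m_i-n_i$ tends to infinity or is constant. In the first case, $t_k=\delta$ for all $k\ge1$. In the second, $W_k$ vanishes for some $k$. Both contradict Claim 1.

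Hence either $w_n\to0$ or every limit orbit is nonzero. In the latter case, Claim 1 gives the two lower bounds.

**Claim 3.** If $w_n\to0$, then (F) holds.

Here $d_n\to0$, so $\delta_n=\delta$ eventually. The spectrum of $B(M,\delta)$ consists of the roots of (3) with $t=\delta$ and $\lambda$ in the spectrum of $M$. By Condition C, it misses the unit circle. Lemma 2.2(ii) now applies to (8).

Finally, (F) and (S) exclude each other because $\varepsilon_n^{1/n}\to1$. □

Our main result identifies the inertia that a slow run selects.

**Theorem 4.6.** *Assume Conditions A–C, and let $M|_{H_u}$ be normal. Suppose that one of the following holds:*

(a) *$\delta\le5/6$;*

(b) *the eigenvalues of $M|_{H_u}$ are real;*

(c) *these eigenvalues form a single conjugate pair.*

*Then, for every slow run, there is an eigenvalue $\lambda$ of $M|_{H_u}$ such that*

$$\delta_n\to\kappa(\lambda)<\delta,\qquad \frac{\|x_n-x_{n-1}\|}{\varepsilon_n}\to\frac1{\kappa(\lambda)}. \tag{10}$$

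*Moreover, $x_{n+1}-p=Z(x_n-p)+o(\varepsilon_n)$, where $Z$ is the unitary operator equal to $\zeta(M|_{H_u})$ on $H_u$ and to $I$ on $H_u^\perp$. If $\lambda$ and $\bar\lambda$ are the only eigenvalues with this critical inertia, then*

$$\frac{\|x_n-p\|}{\varepsilon_n}\to\frac1{\kappa(\lambda)\,|1-\zeta(\lambda)|}.$$

**Proof.** We construct a Lyapunov function in the spirit of the multiplier method of Zames and Falb [12]; see also [13]. Put

$$h_n=e_n-Ze_{n-1},\qquad v_n=w_n-Zw_{n-1},\qquad g_n=d_n-e_n/\delta.$$

**Claim 1.** For every $b\ge0$,

$$\operatorname{Re}\langle g_n+b(g_n-Zg_{n-1}),h_n\rangle\ge0. \tag{11}$$

The vector $g_n=(1/\delta_n-1/\delta)e_n$ vanishes unless $\|e_n\|=1$. Hence $\operatorname{Re}\langle g_n,e_n-e\rangle\ge0$ whenever $\|e\|\le1$. Taking $e=Ze_{n-1}$ gives $\operatorname{Re}\langle g_n,h_n\rangle\ge0$. At the index $n-1$, taking $e=Z^*e_n$ gives $\operatorname{Re}\langle Zg_{n-1},h_n\rangle\le0$. This proves (11).

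Now choose an orthonormal eigenbasis of $H_u$, with eigenvalues $\lambda_j$, and denote coordinates by a superscript $j$. Put $\kappa_j=\kappa(\lambda_j)$ and $a_j=1/\kappa_j-1/\delta$. For constants $\theta_j>0$, define

$$V_n=\sum_j\Big(\frac{\theta_j}{\kappa_j}|v_n^j+h_n^j|^2+b|h_n^j|^2-a_j|e_n^j|^2\Big),\qquad \Delta_n=\sum_j\big(|h_n^j|^2+|v_n^j|^2\big).$$

**Claim 2.** The constants $b$ and $\theta_j$ can be chosen so that $V_n\le V_{n-1}-c\Delta_n+o(1)$ with $c>0$.

All the sequences involved are bounded, and their distances to $H_u$ tend to zero. We may therefore work coordinatewise. Drop the index $j$, put $u=\bar\zeta$, and write $\approx$ for equality up to $o(1)$.

By (7), $e_{n-1}\approx w_n/\lambda-w_{n-1}$. Together with (4), this gives

$$\begin{aligned}
v_n&\approx\lambda(v_{n-1}+h_{n-1}),\\
e_n-\kappa d_n&\approx h_n+(1-\kappa u)v_n,\\
d_n-\zeta d_{n-1}&\approx h_{n-1}+(1-u)(1-\kappa u)v_n.
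\end{aligned} \tag{12}$$

With $E=(1-\kappa u)(1-b\kappa(1-u))$, it follows that

$$g_n+b(g_n-\zeta g_{n-1})\approx ae_n-\Big(\frac1\kappa+\frac b\delta\Big)h_n+bh_{n-1}-\frac E\kappa v_n.$$

Add twice the left side of (11) to $V_n-V_{n-1}$, and use

$$\begin{gathered}
2\operatorname{Re}(e_n\bar h_n)=|e_n|^2-|e_{n-1}|^2+|h_n|^2,\qquad 2\operatorname{Re}(h_{n-1}\bar h_n)\le|h_{n-1}|^2+|h_n|^2,\\
|v_{n-1}+h_{n-1}|^2\approx\big(1+\kappa(1+\kappa)|1-u|^2\big)|v_n|^2.
\end{gathered}$$

Each coordinate then contributes at most

$$-\frac1\kappa\Big[(\mu-\theta)|h_n|^2+2\operatorname{Re}\big((E-\theta)v_n\bar h_n\big)+\theta\kappa(1+\kappa)|1-u|^2|v_n|^2\Big]+o(1), \tag{13}$$

where $\mu=1+\kappa((1+2b)/\delta-2b)>1$. We must make the bracket positive definite, with the same $b$ in every coordinate.

For $\theta=1-\kappa$, we have $E-\theta=\kappa(1-u)(1-b+b\kappa u)$. The bracket is then positive definite exactly when

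$$\Big(\frac{1+2b}{\delta}+1-2b\Big)(1-\kappa^2)>|1-b+b\kappa u|^2. \tag{14}$$

In case (a), take $b=1$. Then (14) reads $3(1-\kappa^2)>\delta$, which holds because $\kappa<\delta\le5/6$.

In case (b), we have $u=-1$, and we take $b=1/2$. Then (14) reads $(2/\delta)(1-\kappa^2)>(1-\kappa)^2/4$, which is true.

In case (c), take $b=1/(1+\kappa-2\kappa\operatorname{Re}u)$, which is the same for both eigenvalues. Since $u^2=2u\operatorname{Re}u-1$, we get $E=1-b\kappa(1-\kappa)\in[1-\kappa,1)$. Choosing $\theta=E$ removes the cross term in (13) and leaves two positive coefficients.

**Claim 3.** $\Delta_n\to0$, and $\delta_n$ converges.

Suppose that $\Delta_n\to0$ along a subsequence. By (12), along it,

$$\Big(\frac1{\delta_n}-\frac1{\kappa_j}\Big)e_n^j\to0\quad\text{for every }j. \tag{15}$$

Consequently,

$$V_n=-\Big(\frac1{\delta_n}-\frac1\delta\Big)\|e_n\|^2+o(1)=\frac1\delta-\frac1{\delta_n}+o(1). \tag{16}$$

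At each index, either $\delta_n=\delta$ or $\|e_n\|=1$. So (15) and (16) show that $V_n$ approaches the finite set $\{0\}\cup\{-a_j\}_j$ along the subsequence. By Lemma 2.3, $V_n$ converges and $\Delta_n\to0$. Thus (15) and (16) hold along the whole sequence, and $\delta_n$ has a limit $\delta_\infty>0$.

Since the run is slow, $e_n\not\to0$. By (15), $\delta_\infty=\kappa_j<\delta$ for some $j$. Hence $\|d_n\|=1/\delta_n$ eventually, which proves (10). The assertion about $Z$ follows from $v_n\to0$.

Finally, $d_n^j\approx(1-\bar\zeta(\lambda_j))w_n^j$, and the coordinates with $\kappa_j\ne\delta_\infty$ tend to zero. This gives the last limit. □

Next, we show that slow runs occur.

**Theorem 4.7.** *Assume Conditions A–C, and let $\lambda$ be an eigenvalue of $M$ with $\kappa(\lambda)<\delta$.*

(i) *Suppose that $\psi_1\le\phi/L$, that $f$ is differentiable at $p$, and that every $G_n'(p)$ is invertible. Then slow runs start arbitrarily close to $(p,p)$.*

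(ii) *Let $x_n\to p$. Suppose that a continuous linear functional $\ell$ satisfies $\ell(x_{n+1}-p)=\lambda_n\ell(r_n-p)$ for all $n$, where $\lambda_n\to\lambda$. Assume that all $\lambda_n$ lie in $\mathcal N(\lambda)$, or that all are negative. If $x_0=x_1$ and $\ell(x_1-p)\ne0$, then the run is slow. If $\delta_n$ converges, its limit is at most $\kappa(\lambda)$.*

**Proof.** (i) Let $X_n$ and $\nu_n$ be as above, and put $\mathcal B=B(M,\delta)$. Choose $N$ as in Lemma 4.3. Enlarge it so that $n\ge N$ and $\nu_n\le1/2$ imply $\delta_n=\delta$ and $|X_{n+1}-\mathcal BX_n|\le\eta|X_n|$, with $\eta$ from Lemma 2.2.

For small $X_1$, no truncation occurs before time $N$. The map $X_1\mapsto X_N$ therefore has an invertible derivative at $0$. Choose $X$ that this derivative sends to a nonzero vector in the unstable subspace of $\mathcal B$, and start from $X_1=sX$.

For small $s>0$, we have $\nu_N\le1/2$ and $|X_N^u|>|X_N^s|$. The run converges to $p$ by Lemma 4.3. By Lemma 2.2(i), it must have $\nu_n>1/2$ at some later time. The first such time tends to infinity as $s\to0$.

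Suppose that the runs are fast for a sequence $s_i\to0$. Let $n_i$ be the last time at which the $i$th run has $\nu_n>1/2$. By the uniformity in Lemmas 4.1 and 4.3, the rescaled runs shifted by $n_i$ have a subsequence converging to a nonzero bounded solution of (9) in $H_u$. This solution has $t_k=\delta$ for all $k\ge1$, contrary to Claim 1 of Theorem 4.5.

(ii) Put $\xi_n=\ell(x_n-p)$. We have $Q(\xi_1,\xi_0)=0$ and $\xi_1\ne0$. By Lemma 4.2(i), $Q(\xi_n,\xi_{n-1})>0$ for all $n\ge2$.

Suppose that $\delta_n\to t>\kappa(\lambda)$. By Lemma 2.2(ii), applied to $B(\lambda,t)$, the direction of $(\xi_n,\xi_{n-1})$ approaches the line spanned by $(z_-,1)$. This contradicts Lemma 4.2(iii). Taking $t=\delta$ excludes case (F). □

The conclusions about step lengths persist when the viscosity term does not vanish at $p$.

**Corollary 4.8.** *Assume Conditions A–C except (A2), and let $x_n\to p$. Suppose that $\psi_1\le\phi/L$, $\beta_n\equiv\beta$ and $\alpha_{n+1}-\alpha_n=o(\varepsilon_n)$. Suppose also that the maps in (A3) are continuously differentiable near the indicated points. Then either $\|x_n-x_{n-1}\|=o(\varepsilon_n)$ or $\|x_n-x_{n-1}\|\asymp\varepsilon_n$. In the latter case, (10) holds if $M|_{H_u}$ is normal and one of (a)–(c) is satisfied.*

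**Proof.** In the norm used in Lemma 4.3, the maps $G_n$ are, for large $n$, uniform contractions of a small ball about $p$. Their fixed points $p_n$ satisfy $p_n\to p$ and

$$\|p_{n+1}-p_n\|=O(|\alpha_{n+1}-\alpha_n|)=o(\varepsilon_n).$$

Also, $x_{n+1}-p_n=M(r_n-p_n)+o(\|r_n-p_n\|)$. As in Lemma 4.3, the sequence $w_n=(x_n-p_n)/\varepsilon_n$ is bounded and satisfies (7). Claims 1 and 2 of Theorem 4.5, and the proof of (10), use only these facts. □

**Remark 4.9.**

(i) Under the hypotheses of Theorem 4.7(i) on the data, all runs converging to $p$ do so linearly if and only if the spectrum of $M$ lies in $S_\delta$. This extends the spectral criterion for constant inertia [5,6] to rule (2).

(ii) Normality cannot be dropped from Theorem 4.6. Let $H=\mathbb R^2$, and let $M$ be nonnormal with a nonreal eigenvalue $\lambda$ such that $\kappa(\lambda)<\delta$ and $\zeta(\lambda)\ne\pm i$. Suppose that $\delta_n$ converges on a slow run. A limit orbit is then a nonzero bounded solution with constant inertia, so this inertia is $\kappa(\lambda)$. Hence $W_k-W_{k-1}=\operatorname{Re}(\zeta^kv)$ for an eigenvector $v$, and this vector has constant length $1/\kappa(\lambda)$. But
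$$2\|\operatorname{Re}(\zeta^kv)\|^2=\|v\|^2+\operatorname{Re}(\zeta^{2k}v^Tv)$$
is not constant, because $v^Tv\ne0$ and $\zeta^2\ne\pm1$.

## 5 Examples

All results in this section are derived analytically.

**Example 5.1 (bilinear games).** Let $H=C=\mathbb R^m$, $U=I$ and $Ax=K(x-p)$, where $K$ is invertible and skew-symmetric. Take $\alpha_n\equiv0$ and $\psi_1\le\phi/\|K\|$, and assume Condition B.

Then $M=I-\psi K+\psi^2K^2$ is normal, with eigenvalues of the form $\lambda=1-s^2\pm is$, $0<s<1$. Since $|\lambda|^2=1-s^2+s^4<1$, every run converges to $p$. Without inertia, the convergence is linear.

By the Schur–Cohn test, $\varrho(\lambda,t)\le1$ requires

$$(1-t^2|\lambda|^2)^2-(1+t)^2\big|\lambda-t|\lambda|^2\big|^2\ge0.$$

At $t=1/3$, the left side equals $-(32s^6+5s^4(1-s^2)^2)/27<0$. Thus every eigenvalue has $\kappa(\lambda)<1/3$.

Let $\delta\ge1/3$. By Theorem 4.7(ii), every run with $x_0=x_1\ne p$ satisfies $\|x_n-p\|\asymp\varepsilon_n$. If also $\delta\le5/6$ and $x_1-p$ lies outside a certain proper subspace, Theorems 4.6 and 4.7(ii) give $\delta_n\to\min_\lambda\kappa(\lambda)$.

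**Example 5.2.** Consider Example 5.2 of [4], in which $H=L^2[0,1]$ and

$$Ax=\max\{0,x\},\quad U=-\tfrac32I,\quad f=\tfrac15I,\quad D=\tfrac13I,\quad \gamma=1,$$

$$\delta=0.8,\quad\psi_1=0.6,\quad\phi=0.7,\quad\alpha_n=\frac1{n+3},\quad\varepsilon_n=\frac1{(n+3)^3},\quad\beta_n=\frac{3n+1}{5n+3}.$$

The feasible set is not specified there, and smaller values of $\delta_n$ than (2) are permitted. We take $C=H$ and rule (2). Since $A$ is not differentiable at $p=0$, a separate argument is needed.

**Theorem 5.3.** *In Example 5.2, suppose that $x_1r_1>0$ on a set of positive measure. Then*

$$\delta_n\to\frac9{14},\qquad n^3\|x_n-x_{n-1}\|\to\frac{14}9,$$

*and every limit point of $n^3\|x_n\|$ lies in $[19/27,23/27]$. If instead $\delta_n\equiv0$, then $\|x_{n+1}\|\le\frac12\|x_n\|$.*

The hypothesis holds whenever $x_0=x_1\ne0$. It also holds near $t=0$ for all four initial pairs of [4]. In Cases I, II and IV there, $x_1(0)\ge x_0(0)>0$. In Case III, $r_1(0)=1-4\delta_1$ and $\delta_1\le1/256$.

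**Proof.** Since $L=1$, we have $\psi_n\equiv0.6$ and $z_n=r_n-0.24\max\{0,r_n\}$. Put $k_n=(1-\alpha_n/3)(5\beta_n/2-1)\in[11/48,1/2)$. Pointwise,

$$x_{n+1}=-\tilde q_nr_n,\qquad \tilde q_n=\begin{cases}0.76k_n-\alpha_n/5,&r_n\ge0,\\ k_n-\alpha_n/5,&r_n<0.\end{cases}$$

These two values lie in $(0,1/2)$ and tend to $19/50$ and $1/2$. This proves the last assertion. It also gives $\|x_{n+1}\|\le(\|x_n\|+\varepsilon_n)/2$, so $\{w_n\}$ is bounded. Below, $|\cdot|$ denotes the pointwise modulus.

**Claim 1.** The signs of the iterates alternate, apart from a negligible part.

Let $E_n=\{x_nx_{n-1}>0\}$. Off $E_n$, the function $r_n$ has the sign of $d_n$, and $d_{n+1}$ has the opposite sign. There we also have

$$|x_n-x_{n-1}|=|x_n|+|x_{n-1}|,\qquad |x_{n+1}|=\tilde q_n\big(|x_n|+\delta_n|x_n-x_{n-1}|\big), \tag{17}$$

and $x_{n+1}x_n\le0$. Thus $E_{n+1}\subset E_n$.

On $E_n$, we have $r_kx_k<0$ for $1\le k<n$, and so $|x_k|\le\frac49|x_{k-1}|$. Hence $x_{n-1}$, $x_n$ and $x_{n+1}$ are $O((4/9)^n)|x_0|$ on $E_n$, which is $o(\varepsilon_n)$ in norm.

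**Claim 2.** Either $\delta_n=\delta$ eventually, or the stated limits hold.

Define functions $q_n$ and $c_n$ by

$$(q_n,c_n)=\begin{cases}(19/50,\,23/27),&d_n\ge0,\\(1/2,\,19/27),&d_n<0.\end{cases}$$

Where $d_nd_{n-1}<0$, we have $c_n=q_{n-1}(c_{n-1}+1)$ and $c_n+c_{n-1}=14/9$. Put $Y_n=|w_n|-c_n|e_n|$ and $h_n=|e_n|-|e_{n-1}|$. By Claim 1, up to $o(1)$ in $L^2$,

$$Y_n\approx q_{n-1}Y_{n-1}-c_nh_n,\qquad |d_n|\approx\tfrac{14}9|e_{n-1}|+(1+q_{n-1})Y_{n-1}. \tag{18}$$

As in (11), $\langle|d_n|-\frac54|e_n|,h_n\rangle\ge0$. By (18), this yields

$$0\le\tfrac{11}{36}(\|e_n\|^2-\|e_{n-1}\|^2)-\tfrac{101}{36}\|h_n\|^2+2\langle(1+q_{n-1})Y_{n-1},h_n\rangle+o(1).$$

Let $V_n=2\|Y_n\|^2-\frac{11}{36}\|e_n\|^2$, and abbreviate $q=q_{n-1}$, $c=c_n$, $Y=Y_{n-1}$ and $h=h_n$. Then

$$V_n-V_{n-1}\le-\int_0^1\Big[2(1-q^2)Y^2-2(1+q-2qc)Yh+\big(\tfrac{101}{36}-2c^2\big)h^2\Big]dt+o(1).$$

We have $2(1-q^2)\ge3/2$, $|1+q-2qc|<1$ and $\frac{101}{36}-2c^2>4/3$. So the integral is at least $\Delta_n/3$, where $\Delta_n=\|Y_{n-1}\|^2+\|h_n\|^2$.

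Along any subsequence with $\Delta_n\to0$, (18) gives $Y_n\to0$ and $(1/\delta_n-14/9)\|e_n\|\to0$. At each index, $\delta_n=\delta$ or $\|e_n\|=1$. Hence Lemma 2.3 applies with $F=\{0,-11/36\}$.

If $V_n\to0$, then $e_n\to0$, and $\delta_n=\delta$ eventually. Otherwise $\|e_n\|\to1$, $\delta_n\to9/14$ and $|w_n|\approx c_n|e_n|$, which gives the stated limits.

**Claim 3.** The first alternative of Claim 2 is impossible.

At a point where $x_1r_1>0$, the signs of $x_n$ alternate strictly for all $n\geq 1$. Suppose that $\delta_n=0.8$ eventually. If $|x_{n-1}|\ge sc_{n-1}$ and $|x_n|\ge sc_n$ at this point, with $s>0$ and $n$ large, then (17) gives

$$|x_{n+1}|\ge s\tilde q_n\big(c_n+\tfrac{56}{45}\big)\ge sq_n(c_n+1)=sc_{n+1}.$$

Thus $\liminf|x_n|>0$ on a set of positive measure. By Fatou's lemma, this contradicts $\|x_n\|\to0$. □

The computations in [4] stop at tolerance $10^{-2}$ after four or five iterations, so they do not test this asymptotic regime.

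## 6 Conclusion

We determined the long-run effect of the truncated inertial rule (2) under Conditions A–C. When the cap $\delta$ is below every critical inertia, linear convergence is preserved. Otherwise, each convergent run is either linear or has error of exact order $\varepsilon_n$. Under the hypotheses of Theorem 4.6, a slow run drives $\delta_n$ to a critical inertia. In the $L^2$ experiment of [4], this turns geometric convergence into convergence of order $n^{-3}$.

We have not settled whether Theorem 4.6 holds for all normal operators when $5/6<\delta<1$. For general nonlinear problems, we proved that slow runs exist under the hypotheses of Theorem 4.7(i), but not that almost every run is slow.

## References

[1] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[2] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

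[3] B. Tan and X. Qin, *Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems*, arXiv:2007.11761.

[4] V. A. Uzor, T. O. Alakoya, and O. T. Mewomo, *Strong convergence of a self-adaptive inertial Tseng's extragradient method for pseudomonotone variational inequalities and fixed point problems*, Open Math. **20** (2022), DOI: 10.1515/math-2022-0030.

[5] F. Iutzeler and J. M. Hendrickx, *A generic online acceleration scheme for optimization algorithms via relaxation and inertia*, Optim. Methods Softw. **34** (2019), 383–405.

[6] M. Akian, S. Gaubert, Z. Qu, and O. Saadi, *Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes*, SIAM J. Matrix Anal. Appl. **43** (2022), 199–232.

[7] C. Poon and J. Liang, *Geometry of first-order methods and adaptive acceleration*, arXiv:2003.03910.

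[8] J. J. Maulén, I. Fierro, and J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791.

[9] S. Arora, Z. Li, and A. Panigrahi, *Understanding gradient descent on the edge of stability in deep learning*, Proc. 39th International Conference on Machine Learning, 2022.

[10] P. L. Bartlett, P. M. Long, and O. Bousquet, *The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima*, J. Mach. Learn. Res. **24** (2023).

[11] H. I. Freedman and P. Waltman, *Persistence in models of three interacting predator-prey populations*, Math. Biosci. **68** (1984), 213–231.

[12] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.

[13] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.
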